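# Sharp Curvature Thresholds for Projected LP-Newton and Levenberg–Marquardt Methods under the Constrained Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth constrained equations with possibly nonisolated solutions, the constrained Lipschitzian error bound implies local quadratic convergence of the constrained LP-Newton and Levenberg–Marquardt methods. We show that their projected variants need an additional restriction on curvature, and we find the best constants. Let $\kappa$ be the error bound constant, and let the Jacobian be bounded by $M$ and Lipschitz-continuous with constant $L$. The projected Euclidean LP-Newton method converges locally if $L\kappa^2M<2$. The projected Levenberg–Marquardt method, regularized by the squared residual, does so if $L\kappa^2M<4$. For $C^2$ mappings whose Jacobian has constant rank on the solution set, these conditions can be replaced by $L\kappa<2$ and $L\kappa<2\sqrt2$. With the maximum norm, bound constraints and constant rank, the projected LP-Newton method converges for all choices of subproblem solutions if $L\kappa(\kappa M+2)<2$. Quadratic equations on the nonnegative orthant show that none of these five constants can be increased.

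**Keywords** Constrained equation · Nonisolated solution · Error bound · Projected LP-Newton method · Projected Levenberg–Marquardt method

**Mathematics Subject Classification** 47J05 · 65H10 · 65K15

## 1 Introduction

A Newton-type method can handle a convex constraint in two ways. Its constrained variant includes the constraint in the subproblem. Its projected variant solves an unconstrained subproblem and projects the result, which is often cheaper.

Fischer, Izmailov and Solodov [1] found a setting in which this distinction does not matter. Near certain solutions that violate the Lipschitzian error bound, both variants of the Levenberg–Marquardt and LP-Newton methods converge from a conic domain of starting points. Near solutions that satisfy the error bound, the constrained variants converge quadratically. One would therefore expect the projected methods of [1] to converge there as well. We determine how far this is true. The results also address a gap noted in [1], the lack of earlier local convergence results for the projected LP-Newton method.

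The answer depends on the error bound constant $\kappa$, a bound $M$ on the Jacobian, and a Lipschitz constant $L$ of the Jacobian. The table lists our sufficient conditions for local R-linear convergence. Here $\tau$ is the power of the residual used as the regularization parameter.

| Projected method | Error bound only | Also constant rank on the solution set |
|---|---|---|
| Levenberg–Marquardt, $\tau=2$ | $L\kappa^2M<4$ | $L\kappa<2\sqrt2$ ($C^2$ mappings) |
| LP-Newton, Euclidean norm | $L\kappa^2M<2$ | $L\kappa<2$ ($C^2$ mappings) |
| LP-Newton, maximum norm, bound constraints | none | $L\kappa(\kappa M+2)<2$ |
| Newton; Levenberg–Marquardt, $\tau>2$ | none | none |

Our main result is that every constant in the table is best possible. The entry "none" means that local convergence can fail for fixed $\kappa$ and $M$ and arbitrarily small $L$. In the Euclidean counterexamples, it fails from open sets of starting points. For the maximum norm, convergence refers to all choices of subproblem solutions, and the sharpness examples use a particular choice.

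Section 2 describes the methods, earlier results and our assumptions. Section 3 treats the Euclidean norm, and Sect. 4 the maximum norm. Section 5 lists some remaining questions.

## 2 Preliminaries

Consider the constrained equation
$$\Phi(u)=0,\qquad u\in P, \tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^q$ is differentiable and $P$ is closed and convex. Let $S$ be its solution set, and $\pi_P$ the Euclidean projection onto $P$. All our examples have $q\le p$ and $\operatorname{int}P\ne\emptyset$. Appending zero equations makes them square, as in [1], and changes no iterate.

### 2.1 Projected Newton-Type Methods

For an iterate $u\in P\setminus S$, set
$$r:=\|\Phi(u)\|,\qquad J:=\Phi'(u),\qquad e=e(v):=\Phi(u)+Jv .$$
A projected method computes a step $v$, sets $y:=u+v$, and moves to $u^+:=\pi_P(y)$. It stops if it reaches $S$.

The *projected Newton method* solves $e(v)=0$. The *projected Levenberg–Marquardt method* solves
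$$\min_v\ \|e(v)\|^2+r^\tau\|v\|^2, \tag{2}$$
where $\tau=2$ unless stated otherwise. The *projected LP-Newton method* [1] minimizes $\gamma$ subject to $\|e(v)\|\le\gamma r^2$ and $\|v\|\le\gamma r$. Equivalently, it solves
$$\delta:=\min_v\ \max\{\|e(v)\|/r,\ \|v\|\}. \tag{3}$$
For the maximum norm, this is a linear program.

The earlier results concern the *constrained error bound* at $\bar u\in S$:
$$\operatorname{dist}(u,S)\le\kappa\|\Phi(u)\|\quad\text{for all }u\in P\text{ near }\bar u. \tag{4}$$
If $\Phi'$ is Lipschitz-continuous and (4) holds, the constrained versions of (3) and (2) converge locally quadratically, whatever the constants [2, 3].

For the projected Levenberg–Marquardt method with $\tau=2$, the analyses in [3, 4] require (4) also at infeasible points, which is much stronger. R-linear convergence of a projected Levenberg–Marquardt method was proved in [5] under a pair of error bounds, and in [6] under (4) alone, with regularization proportional to $r$. See [7] for a survey.

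The attraction theorem of [1] covers (2) with $\tau\ge2$, and (3). It assumes 2-regularity in an interior feasible null direction of $\Phi'(\bar u)$, which rules out (4). An extension to other tangent directions, for constrained methods, is given in [8]. We know of no earlier convergence theorem for the projected LP-Newton method under (4), and of no earlier sharp threshold for either method.

### 2.2 Assumptions and Notation

Our standing assumption is that, on some ball around $\bar u\in S$, condition (4) holds and
$$\|\Phi'(u)\|\le M,\qquad \|\Phi'(u)-\Phi'(\tilde u)\|\le L\|u-\tilde u\|, \tag{5}$$
with $\kappa,M>0$. Norms and distances are Euclidean in Sect. 3, and refer to the maximum norm in Sect. 4. Operator norms are the induced ones.

The *constant rank condition* means that $\operatorname{rank}\Phi'(\cdot)$ is constant on $S$ near $\bar u$. It holds if $\bar u$ is isolated in $S$. It also holds under a Lipschitzian error bound for the unconstrained equation [9].

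A method is *locally convergent* at $\bar u$ if, for every neighborhood $U$ of $\bar u$, all its sequences started in $P$ close enough to $\bar u$ stay in $U$ and converge to a point of $S$.

For each $u$, fix a nearest point $\hat u\in S$, and set
$$x:=u-\hat u,\qquad d:=\|x\|,\qquad A:=\Phi'(\hat u),\qquad H:=\hat u+\ker A .$$
Thus $r/M\le d\le\kappa r$ for $u\in P$ near $\bar u$. A plus sign marks the same objects at $u^+$. In the convergence proofs, $O(\cdot)$ and $o(\cdot)$ refer to $u\to\bar u$ in $P\setminus S$, uniformly over subproblem solutions.

## 3 Sharp Thresholds for the Euclidean Norm

### 3.1 Convergence below the Thresholds

We begin with estimates that are valid for both norms. Those in (6) are standard; cf. [10].

**Lemma 3.1** *For steps given by (2) with $\tau=2$, or by (3),*
$$v=O(r),\quad u^+-u=O(r),\quad e=O(r^2),\quad J(x+v)=O(r^2),\quad \Phi(y)=O(r^2). \tag{6}$$
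*Under the constant rank condition, moreover,*
$$\operatorname{dist}(y,H)+\operatorname{dist}(y,H_+)=O(r^2),\qquad r\le M\operatorname{dist}(u,H)+O(r^2). \tag{7}$$

*Proof* Set $\hat e:=e(-x)$. Then
$$\|\hat e\|\le Ld^2/2\le L\kappa^2r^2/2,\qquad J(x+v)=e-\hat e. \tag{8}$$
Comparing the objective values at $v$ and $-x$ gives $v=O(r)$ and $e=O(r^2)$. The rest of (6) follows from (5), (8) and nonexpansiveness of $\pi_P$.

Let $\tilde u$ be $\hat u$ or $\hat u_+$. Then $y-\tilde u=O(r)$, and so $\Phi'(\tilde u)(y-\tilde u)=\Phi(y)+O(r^2)=O(r^2)$. Under the constant rank condition, the nonzero singular values of $\Phi'(\tilde u)$ are bounded away from zero. This gives the first estimate in (7). The second follows from $\Phi(u)=Ax+O(r^2)$. □

We use the following principle. Suppose that a function $V$ lies between two positive multiples of $r^2$, and that $V(u^+)\le\rho V(u)$ near $\bar u$, with $\rho<1$. By (6), the step lengths are then bounded by a geometric sequence whose sum is $O(\|\Phi(u^0)\|)$. Hence the method is locally convergent, with an R-linear rate.

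**Theorem 3.1** *Assume (4) and (5). The projected Levenberg–Marquardt method with $\tau=2$ is locally convergent at $\bar u$ if $L\kappa^2M<4$. The projected Euclidean LP-Newton method is locally convergent at $\bar u$ if $L\kappa^2M<2$. The rates are R-linear.*

*Proof* Set $D:=r/M$. We claim that, near $\bar u$,
$$\langle v,x+v\rangle\le\theta D^2\quad\text{with a constant }\theta<1. \tag{9}$$

For (2), we have $r^2v=-J^\top e$. By (8),
$$r^2\langle v,x+v\rangle=-\langle e,e-\hat e\rangle\le\|\hat e\|^2/4\le L^2\kappa^4r^4/16 .$$
This is (9) with $\theta=(L\kappa^2M/4)^2$.

For (3), the inequality $r\le\|e\|+M\|v\|$ gives
$$\delta\ge r/(M+r). \tag{10}$$
Since $L\kappa^2M<2$, (8) implies $\|\hat e\|/r<\delta$ for small $r$. If $\langle v,x+v\rangle>0$, a small move from $v$ towards $-x$ makes both terms in (3) less than $\delta$, which is impossible. Thus (9) holds with $\theta=0$.

By (6), $\|v\|\ge D-O(r^2)$. Therefore
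$$\|y-\hat u\|^2=d^2-\|v\|^2+2\langle v,x+v\rangle\le d^2+(2\theta-1)D^2+o(r^2). \tag{11}$$
The distance to $S$ need not decrease, so we also use the progress made by the projection. From $\Phi(y)=O(r^2)$ we get
$$D_+\le\|y-u^+\|+O(r^2). \tag{12}$$
Since $\hat u\in P$, we have $d_+^2+\|y-u^+\|^2\le\|y-\hat u\|^2$. Together with (11) and (12), this yields
$$d_+^2+D_+^2\le d^2+D^2-2(1-\theta)D^2+o(r^2). \tag{13}$$
The principle above applies with $V=d^2+D^2$. □

Under the constant rank condition, the factor $\kappa M$, which can be arbitrarily large, disappears. The proof uses Euler's identity for the quadratic part of $\Phi$. The same identity underlies the ratio $1/2$ of Newton's method at singular solutions [11].

**Theorem 3.2** *Assume (4), (5) and the constant rank condition, and let $\Phi$ be $C^2$ near $\bar u$. The projected Levenberg–Marquardt method with $\tau=2$ is locally convergent at $\bar u$ if $L\kappa<2\sqrt2$. The projected Euclidean LP-Newton method is locally convergent at $\bar u$ if $L\kappa<2$. The rates are R-linear.*

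*Proof* Subscripts $N$ and $\perp$ denote components in $\ker A$ and $(\ker A)^\perp$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. This time, set $D:=\operatorname{dist}(u,H)=\|x_\perp\|$. By (7), $D$ is of exact order $r$, estimate (12) holds, and $x_\perp+v_\perp=O(r^2)$.

Both subproblems have an optimality condition of the form
$$\mu J^\top e+(1-\mu)r^2v=0,\qquad\mu\in[0,1]. \tag{14}$$
For (2), $\mu=1/2$. For (3), $\mu>0$ implies $\|e\|=r\delta$. Since $J-A=O(r)$, (6) and (14) give $\mu A^\top e=O(r^3)$. By the constant rank condition,
$$\mu(I-\Pi)e=O(r^3). \tag{15}$$

Second-order expansion at $\hat u$ gives $2\Phi(u)-Jx=Ax+o(r^2)$, so that $\Pi J(x+2v)=2\Pi e+o(r^2)$. Also, $\|\Pi J\|=\|\Pi(J-A)\|\le L\kappa r$. The vector
$$w:=x_N+2v_N=x+2v+x_\perp+O(r^2)$$
belongs to $\ker A$. Hence
$$Jw=O(r^2),\qquad \Pi Jw=2\Pi e+\Pi Jx_\perp+o(r^2).$$
Multiplying (14) by $w$ and using (15), we obtain
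$$(1-\mu)r^2\langle v_N,w\rangle\le\mu\left(-2\|e\|^2+L\kappa rD\|e\|\right)+o(r^4). \tag{16}$$

We claim that $\langle v_N,w\rangle\le\theta D^2+o(r^2)$ with $\theta<1$. For (2), maximizing the right-hand side of (16) over $\|e\|$ gives this with $\theta=L^2\kappa^2/8$.

For (3), we have $D\le\delta+O(r^2)$. The right-hand side of (16) is therefore at most $-\mu(2-L\kappa)r^2\delta^2+o(r^4)$. If $\mu\le1/2$, the claim follows with $\theta=0$. If $\mu>1/2$, this bound is negative near $\bar u$ by (10), and so $\langle v_N,w\rangle<0$.

Finally,
$$\|y-\hat u\|^2=\|x_N\|^2+2\langle v_N,w\rangle-3\|v_N\|^2+O(r^4)\le d^2+(2\theta-1)D^2+o(r^2).$$
Thus (13) holds again, and the conclusion follows. □

### 3.2 Failure above the Thresholds

The counterexamples share one mechanism. The step reduces a quadratic residual by leaving $P$ and, at the same time, moving away from $S$. The projection cancels only the first of these moves.

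Fix $\alpha\in(0,1/2]$ and $\omega>0$, and set
$$\beta:=\sqrt{1-\alpha^2},\qquad \ell:=\omega\alpha^2/\beta,\qquad \vartheta:=(2+\omega)\alpha/\beta .$$
We consider points at which, for some $t>0$ and $\lambda\in(0,1)$,
$$\Phi(u)=\begin{pmatrix}\alpha t\\ \ell t^2/2\end{pmatrix},\qquad 
J=\begin{pmatrix}\alpha&\beta&0\\ \ell t&\lambda\ell\beta t/\alpha&0\end{pmatrix}. \tag{17}$$
The last column is omitted if $p=2$.

**Lemma 3.2** *At a point satisfying (17), subproblems (2) and (3) have unique solutions, with $v_3=0$ if $p=3$. These solutions remain unique and depend continuously on $u$ near that point. Let $K\subset(0,1)$ be compact. For all small $t$, uniformly in $\lambda\in K$, the following hold.*

*(a) $\|v\|\le\vartheta t$ and $\beta v_2=-\alpha(t+v_1)+O(t^2)$.*

*(b) If $K\subset(0,1/2)$, then $v_1<0$.*

*(c) Suppose that $K\subset(1/2,1)$ and that, on $K$,*
$$\omega^2(\lambda-\tfrac12)(1-\lambda)>1\ \text{ for (2)},\qquad \omega(\lambda-\tfrac12)>1\ \text{ for (3)}. \tag{18}$$
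*Then $v_2<0$ and $v_1\ge ct$, with a constant $c>0$.*

*For $p=2$, uniqueness, continuity and (c) also hold for the Newton step and for (2) with $\tau>2$, without assuming (18).*

*Proof* The matrix $J$ has full row rank, and so do nearby Jacobians. Every solution of (3) then has $\|v\|=\delta$, since otherwise a small move towards a zero of $e(\cdot)$ would improve it. This gives $v_3=0$ and, by strict convexity of the ball, uniqueness. Both facts are clear for (2). Continuity follows from uniqueness and local boundedness of the minimizers.

Write $(v_1,v_2)=t(\xi,\zeta)$. Both steps minimize $f(\|e\|/(rt),\|v\|/t)$, where $f$ is the Euclidean norm on $\mathbb R^2$ for (2) and the maximum norm for (3). Note that $r/t\to\alpha$ as $t\to0$. On the line $\alpha(1+\xi)+\beta\zeta=0$, we have $e_1=0$, and the objective tends to the convex function $\varphi:=f(|F|,G)$, where
$$F(\xi):=\frac{\alpha\omega}{\beta}\Big(\frac12-\lambda+(1-\lambda)\xi\Big),\qquad 
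G(\xi):=\Big(\xi^2+\frac{\alpha^2}{\beta^2}(1+\xi)^2\Big)^{1/2}.$$

Take any sequence with $t\to0$ and $\lambda$ convergent in $K$. Comparison with points of the line shows that $(\xi,\zeta)$ is bounded and that $e_1=O(t^2)$. Hence each accumulation point $(\xi^*,\zeta^*)$ lies on the line. The objective is at least $f(|e_2|/(rt),\|v\|/t)$, which tends to $\varphi(\xi^*)$ along the corresponding subsequence. The same comparison therefore shows that $\xi^*$ minimizes $\varphi$. By compactness, it suffices to prove strict inequalities for these minimizers.

We have $G(0)=G'(0)=\alpha/\beta$. Assertion (a) follows from $e_1=O(t^2)$ and $G(\xi^*)\le\varphi(0)<\vartheta$.

If $\lambda<1/2$, both $|F|$ and $G$ increase strictly near zero. Thus $\xi^*<0$, which proves (b).

Now assume (18). For (2),
$$(F^2+G^2)'(0)=\frac{2\alpha^2}{\beta^2}\left(1-\omega^2(\lambda-\tfrac12)(1-\lambda)\right)<0 .$$
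For (3), $|F(0)|>G(0)$ and $|F|$ decreases strictly near zero. In both cases $\xi^*>0$ and $\zeta^*<0$, which proves (c).

For the last assertion, the Newton step is $O(t)$, uniformly on $K$. Comparison with it gives $v=O(t)$ and $e=o(t^2)$ when $\tau>2$. For either method, accumulation points therefore lie on the line and satisfy $F(\xi^*)=0$. That is, $\xi^*=(\lambda-\frac12)/(1-\lambda)>0$. □

**Theorem 3.3** *For every $\varepsilon>0$, there are problems with quadratic $\Phi$, $P=\mathbb R^p_+$ and $\bar u=0$ that satisfy (4), (5) and have the following properties.*

*(i) For each method of Theorem 3.1, there is a problem with $p=3$ in which $L\kappa^2M$ exceeds the threshold by less than $\varepsilon$. Every neighborhood of $0$ contains a nonempty open set of feasible starting points whose sequences are each bounded away from $S$.*

*(ii) For each method of Theorem 3.2, there is a problem with $p=2$ and $S=\{0\}$ in which $L\kappa$ exceeds the threshold by less than $\varepsilon$. Every neighborhood of $0$ contains a nonempty open set of feasible starting points whose sequences leave a fixed ball around $0$.*

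*(iii) For the projected Newton method, and for (2) with any $\tau>2$, the behavior in (ii) occurs with $S=\{0\}$, $\kappa=M=2$ and $L<\varepsilon$.*

*Proof* (i) Take $\omega$ slightly larger than $4$ for (2), or than $2$ for (3). Then (18) holds on an interval $[\lambda_1,\lambda_2]$ with $1/2<\lambda_1<\lambda_2<1$. Choose $\alpha$ so small that $\vartheta<1/3$ and $\lambda_1/(1-\vartheta)<\lambda_2$. Define
$$\Phi(u):=\left(\alpha u_1+\beta u_2,\ \ \ell\,(u_1^2/2+u_2u_3)\right).$$
Then $S=\{(0,0,z):z\ge0\}$, and $\operatorname{dist}(u,S)\le u_1+u_2\le\Phi_1(u)/\alpha$ on $P$. We can take $\kappa=1/\alpha$, $L=\ell$ and any $M>1$. Hence $L\kappa^2M=\omega M/\beta$ can be made as close to the threshold as required.

At $u=(t,0,z)$, relation (17) holds with $\lambda=\alpha z/(\beta t)$. For small $z>0$, let $X_z$ be the segment of these points with $\lambda\in[1/4,\lambda_2]$. On $X_z$, Lemma 3.2(a) gives $v_2<0$. Thus
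$$u^+=(t+v_1,0,z),\qquad \frac{\lambda}{1+\vartheta}\le\lambda_+\le\frac{\lambda}{1-\vartheta}.$$
If $\lambda\in[1/3,\lambda_1]$, these bounds give $\lambda_+\in(1/4,\lambda_2)$. If $\lambda\in[1/4,1/3]$, then $\lambda<\lambda_+<\lambda_2$ by Lemma 3.2(b). If $\lambda\in[\lambda_1,\lambda_2]$, then $1/4<\lambda_+<\lambda$ by Lemma 3.2(c). So $X_z$ is invariant, and its distance from $S$ is at least $\alpha z/\beta$.

Consider the point of $X_z$ with $\lambda=1/2$. By continuity of the step and $v_2<0$, all nearby feasible points are mapped into segments $X_{z'}$ with $z'$ close to $z$. This gives the open set.

(ii) Take $\lambda=2/3$ and $\omega>3\sqrt2$ for (2). For (3), take $\omega>2$ and then $\lambda<1$ close enough to $1$. In both cases (18) holds. Define
$$\Phi(u):=\left(\alpha u_1+\beta u_2,\ \ \ell u_1^2/2+\omega\alpha\lambda\,u_1u_2\right).$$
Then $S=\{0\}$, and we can take $\kappa=1/\alpha$ and $L=\ell+\omega\alpha\lambda$. Thus $L\kappa=\omega(\lambda+\alpha/\beta)$ can be made arbitrarily close to $2\sqrt2$ or $2$, respectively.

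Relation (17) holds at every point $(t,0)$ with $t>0$. By Lemma 3.2(c), there is $t_0>0$ such that $(t,0)$ is mapped to $(t_+,0)$ with $t_+\ge(1+c)t$ whenever $0<t\le t_0$. These sequences leave the ball of radius $t_0$. By continuity, all feasible points near such a $(t,0)$ are mapped to the open half-axis, so their sequences also leave the ball.

(iii) Use the mapping from (ii) with $\alpha=1/2$, $\lambda=2/3$ and arbitrarily small $\omega$, and apply the last assertion of Lemma 3.2. □

The constrained Levenberg–Marquardt method with $\tau=2$ and the constrained LP-Newton method converge locally quadratically on all these problems [2, 3].

## 4 The LP-Newton Method with the Maximum Norm

We now turn to the case where (3) is a linear program. The constants $\kappa$, $M$ and $L$ refer to the maximum norm, while $\pi_P$ remains the Euclidean projection. A *box* is a product of closed, possibly unbounded, intervals.

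### 4.1 Convergence for Bound Constraints

Here the inner product estimates of Sect. 3 are replaced by a sign property of the projection onto a box.

**Theorem 4.1** *Let $P$ be a box. Assume (4), (5), the constant rank condition, and*
$$L\kappa(\kappa M+2)<2. \tag{19}$$
*Then the projected LP-Newton method with the maximum norm is locally convergent at $\bar u$, with an R-linear rate, for all choices of solutions of (3).*

*Proof* Set $D:=\operatorname{dist}(u,H)$, which is of exact order $r$ by (7). Choose $v^0$ with $u+v^0\in H$ and $\|v^0\|=D$. Then $e(v^0)=(\Phi(u)-Ax)+(J-A)v^0$. By (7) and (19), near $\bar u$,
$$\|e(v^0)\|\le\frac{Ld^2}{2}+LdD\le\left(\frac{L\kappa(\kappa M+2)}2+O(r)\right)rD\le rD .$$
Hence $\delta\le D$. Since $\pi_P$ acts coordinatewise, $\|y-u^+\|\le\|y-u\|\le D$.

Set $\lambda:=1/(1+\kappa M)$ and $w:=(1-\lambda)y+\lambda\hat u_+$. By (7), $\operatorname{dist}(w,H_+)=O(r^2)$. In each coordinate, the components of $y-u^+$ and $\hat u_+-u^+$ have a nonpositive product. Therefore
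$$D_+\le\|w-u^+\|+O(r^2)\le\max\{(1-\lambda)D,\ \lambda d_+\}+O(r^2).$$
Moreover, $d_+\le\kappa MD_++O(r^2)$ and $\lambda\kappa M<1$. If the maximum is attained by the second term, it follows that $D_+=O(r^2)$. In either case, $D_+\le(1-\lambda)D+O(D^2)$. The principle stated after Lemma 3.1 applies with $V=D^2$. □

### 4.2 Sharpness of the Assumptions

The constant in (19) is optimal even for isolated solutions. In contrast to Theorem 3.1, no positive threshold remains without the constant rank condition.

**Theorem 4.2** *In each of the following cases there is a problem with quadratic $\Phi$, $P=\mathbb R^p_+$ and $\bar u=0$, satisfying (4) and (5), with this property: every neighborhood of $0$ contains a sequence that is bounded away from $S$ and is generated by the projected maximum-norm LP-Newton method, for a suitable choice of solutions of (3).*

*(i) $S=\{0\}$, and $L\kappa(\kappa M+2)$ is less than any prescribed number greater than $2$.*

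*(ii) $S$ is a ray, $\kappa$ and $M$ are fixed, and $L$ is less than any prescribed positive number.*

*Proof* Fix $\varepsilon\in(0,1/10]$ and numbers $m\ge n\ge1/\varepsilon$. Set
$$\Phi_1(u):=\frac{u_1/n+u_2}{1+2\varepsilon},\qquad \Phi_2(u):=\frac{u_3}{n}+\varepsilon u_4+u_5 .$$
For (i), let $p=5$ and $\Phi_3(u):=(1+3\varepsilon)u_3^2/n^2$. For (ii), let $p=6$ and $\Phi_3(u):=(1+3\varepsilon)u_3u_6/(nm)$. References to the sixth coordinate below concern (ii) only.

The set $S$ consists of the points of $P$ with $u_1=\dots=u_5=0$. We can take $\kappa=(1+2\varepsilon)n$ and $M=1+2\varepsilon$. In (i), $L=2(1+3\varepsilon)/n^2$, so $L\kappa(\kappa M+2)\to2$ as $\varepsilon\to0$. In (ii), $L=2(1+3\varepsilon)/(nm)\to0$ as $m\to\infty$.

For $t>0$, let $X_t$ consist of the points, parametrized by $s\in[-2t,2t]$, with
$$u_1=(1+2\varepsilon)nt+s,\quad u_3=nt-s,\quad u_6=mt-s,\quad u_2=u_5=0,\quad 
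u_4=\begin{cases}t,&s\ge0,\\0,&s<0.\end{cases}$$
This set has positive distance from $S$ and shrinks to $0$ as $t\to0$. We show that, for large $n$ and small $t$, each of its points has an optimal step with $u^+\in X_t$.

Let $g_i$ be the $l_1$-norm of the gradient of $\Phi_i$ at $u$. The optimal value of (3) satisfies
$$\delta\ge\delta_i:=\Phi_i(u)/(r+g_i),\qquad i=1,2,3. \tag{20}$$
Write $\approx$ for equality up to a factor $1+O(1/n)+O(t)$, uniformly in $s$ and $m$. On $X_t$,
$$\Phi_1\approx t,\quad \Phi_3\approx(1+3\varepsilon)t^2,\quad r\approx t+\varepsilon u_4,\quad g_1\approx\frac1{1+2\varepsilon},\quad g_3=O(t/n).$$

*Case $s\ge0$.* Set $\Delta:=\delta_1\approx(1+2\varepsilon)t$ and $s_+:=s-\Delta$. Take $v_1=v_2=-\Delta$ and $v_3=v_6=\Delta$. Then $e_1=r\Delta$. Also $|e_3|<r\Delta$, because
$$e_3\approx(1+3\varepsilon)t^2,\qquad r\Delta\approx(1+3\varepsilon+2\varepsilon^2)t^2 .$$

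*Case $s<0$.* Set $\Delta:=\delta_3\approx(1+3\varepsilon)t$ and $s_+:=s+\Delta$. Take $v_1=\Delta$, $v_2=-(u_1+\Delta)/n$ and $v_3=v_6=-\Delta$. Then $e_3=r\Delta$ and $e_1=0$. Also $|v_2|<\Delta$, because $|v_2|\approx(1+2\varepsilon)t$.

In both cases $t<\Delta<2t$, so $|s_+|\le2t$. Choose $v_4$ so that $u_4+v_4\in\{0,t\}$ is the value prescribed by $s_+$, and choose $v_5$ so that $e_2=0$. Then $|v_4|\le t<\Delta$. Moreover, $-v_5\approx t+\varepsilon(u_4+v_4)\le(1+\varepsilon)t$, which gives $0<-v_5<\Delta$.

The objective value of $v$ in (3) is thus $\Delta$, and $v$ is optimal by (20). The projection resets the second and fifth coordinates to zero and leaves the others unchanged. Hence $u^+$ is the point of $X_t$ with parameter $s_+$. □

The next two examples do not depend on the choice of subproblem solutions. In the first, only (19) is violated, and the solution repels every other nearby feasible point.

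*Example 4.1* Let $P:=\mathbb R^2_+$, $h(u):=u_1+u_2$, $w(u):=3u_1+2u_2$, and $\Phi:=(h,9hw)$. Then $S=\{0\}$, and (4) holds with $\kappa=1$. The error bound for the unconstrained equation holds as well.

Let $u\in P\setminus\{0\}$ satisfy $w\le1/9$, so that $r=h\le1/18$. The step $(2h,-3h)$ has $e=0$. Hence $\delta\le3h$, and every solution of (3) has $\|e\|\le3h^2$. Since
$$e_1=h+h(v),\qquad e_2=9\,(we_1+h\,w(v)),$$
we obtain $|w(v)|\le h/3+3hw\le2h/3$. Therefore
$$v_1=w(v)+2h-2e_1\ge2h-2h/3-6h^2\ge h .$$
Thus $u_1^+\ge2u_1+u_2$. Every sequence started in $P\setminus\{0\}$ near $0$ leaves the set $\{w\le1/9\}$.

In the second example, the only assumption of Theorem 4.1 that fails is that $P$ is a box.

*Example 4.2* Let $P:=\{u\in\mathbb R^2:u_1+u_2\ge0\}$ and $\Phi(u):=u_1+2u_2$. Then $L=0$, the rank is constant, and (4) holds by Hoffman's lemma. At $u=(-t,t)$ with $t>0$, the unique solution of (3) is $v=-\frac{t}{3+t}(1,1)$. This is an outer normal to $P$ at $u$. Hence $u^+=u$, although $u\notin S$.

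## 5 Conclusions

The agreement between projected and constrained methods found in [1] does not extend to all solutions satisfying the constrained error bound. At such solutions, the projected LP-Newton method and the projected Levenberg–Marquardt method with $\tau=2$ need a restriction on curvature. We have obtained five such restrictions, each with the best possible constant.

These restrictions depend on the units of the variables. Replacing $\Phi$ by $\Phi(\cdot/\eta)$ and $P$ by $\eta P$ divides $L\kappa$ by $\eta$ and leaves $\kappa M$ unchanged. In the original variables, this amounts to replacing $r$ by $\eta r$ in (2) and (3). All five thresholds are then multiplied by $\eta$, so the results also show how large this weight must be to guarantee convergence.

Two questions remain. Our examples approach the thresholds as $\kappa M\to\infty$, and we have not determined the exact thresholds for each fixed value of $\kappa M$. We also do not know whether a particular rule for selecting solutions of the linear program (3) would allow the assumptions of Theorem 4.1 to be weakened. Examples 4.1 and 4.2 show that no such rule removes the need for restrictions on the curvature and on the constraint set.
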